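# The complexity of positionality in $\mathbf\Sigma^0_2$ and the height of monotone automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how hard it is to tell whether an objective is positional over arbitrary game graphs. We consider prefix-independent $\mathbf\Sigma^0_2$ objectives with a strongly neutral letter, whose positionality Ohlmann and Skrzypczak characterised by monotone co-Büchi automata over countable ordinals. For these objectives, given by countable deterministic co-Büchi automata, we prove that positionality is $\Sigma^1_2$-complete, already with two letters besides the neutral one. Hence it cannot be characterised by any $\Sigma^1_2$-definable family of countable obstructions.

We then determine how large the ordinals in the characterisation must be. For the computable positional objectives in this class, their supremum is exactly $\delta^1_2$, far above the Church–Kleene ordinal. Finally, we show that positionality over finitely branching game graphs is only $\Pi^1_1$ for the same class.

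## 1. Introduction

### 1.1. Context

**Positional objectives.** Eve and Adam move a token forever along the edges of an *arena*, a directed graph with edge labels in an alphabet $C$. Eve wins if the sequence of labels belongs to an *objective* $W\subseteq C^\omega$. The objective is *positional* if, on every arena where she wins, she can do so by looking only at the current vertex. Arenas may have any cardinality unless we say otherwise.

**Recognising positionality.** In the best understood classes, a failure of positionality has a simple witness. A closed objective is positional exactly when its residuals are well ordered by inclusion [CFH14, CO26]. The witness is then a pair of incomparable residuals or a descending sequence of them. For $\omega$-regular objectives, Casares and Ohlmann [CO26] proved that a finite one-player arena suffices as a witness. They also decide positionality in polynomial time from a deterministic parity automaton.

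**Positionality in $\mathbf\Sigma^0_2$.** Call an objective *admissible* if it is prefix-independent, belongs to $\mathbf\Sigma^0_2$, and has a strongly neutral letter $\varepsilon$. Building on Ohlmann's universal graphs [Ohl23], Ohlmann and Skrzypczak proved the following.

**Theorem 1.1** ([OS26, Theorem 1.2]). *An admissible objective is positional if and only if some countable history-deterministic well-founded monotone co-Büchi automaton recognises it.*

The states of such an automaton form a countable ordinal. We call the least ordinal that works for $W$ the *height* of $W$. The automata in [OS26, Section 3.2] have order type at most $\omega$, as do those behind the completeness result of that paper.

The proof of Theorem 1.1 extracts the well-order from a positional strategy in an auxiliary game, and gives no way to find it or bound it. This raises two questions. Can the search for a well-order be replaced by a search for obstructions, as in the classes above? How large can the height of a computable objective be?

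**Related work.** Casares and Ohlmann [CO25] extended the characterisation by automata to Boolean combinations of $\mathbf\Sigma^0_2$ sets and to finite memory. Their complexity bound, membership in NP, concerns finite automata. Another line of work constructs positional objectives of increasing Borel complexity [COV24, COSW26, Sun26]. It measures individual objectives, whereas we measure the property of being positional. We know of no earlier answer to either question.

Completeness at the second projective level is an established way to rule out simple characterisations. Examples include better quasi-orders [Mar95], Borel chromatic numbers [TV21], and tall $F_\sigma$ ideals [GH20]. We take this point of view from these works, but our reduction does not rely on their results.

### 1.2. Contributions

**The complexity of positionality.** The $\mathbf\Sigma^0_2$ objectives are the languages of countable deterministic co-Büchi automata, and we use these automata as presentations. An objective is *computable* if it has such an automaton with a computable transition function.

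**Theorem 1.2.** *Over the alphabet $\{a,b,\varepsilon\}$, the set of countable deterministic co-Büchi automata whose language is admissible and positional is $\mathbf\Sigma^1_2$-complete under continuous reductions. The set of indices of the computable ones is $\Sigma^1_2$-complete under many-one reductions.*

The reductions produce only admissible objectives, so the hardness comes from positionality. It follows that the existential quantifier in Theorem 1.1 is unavoidable, in the following sense. Here $x$ may code any countable object, such as a sequence of words, a graph, or an arena with a strategy.

**Corollary 1.3.** *There is no $\mathbf\Sigma^1_2$ relation $O$ such that, for every deterministic co-Büchi automaton $D$ with an admissible language over $\{a,b,\varepsilon\}$, this language fails to be positional exactly when $O(D,x)$ holds for some $x\in\mathbb N^\omega$.*

**The ordinals.** Let $\delta^1_2$ be the supremum of the order types of $\Delta^1_2$ well-orders of $\mathbb N$. It is countable, and much larger than the first non-computable ordinal $\omega_1^{\mathrm{CK}}$.

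**Theorem 1.4.** *Every computable admissible positional objective has height below $\delta^1_2$. These heights have supremum $\delta^1_2$, already over $\{a,b,\varepsilon\}$.*

In particular, for some computable positional objectives, the automaton of Theorem 1.1 cannot be chosen computable, or even hyperarithmetic.

**From trees to objectives.** Both lower bounds come from one construction. A tree $T$ over $\{0,1\}\times\mathbb N$ has a *section* $T_z\subseteq\mathbb N^*$ for each $z\in\{0,1\}^\omega$. Having a well-founded section is a standard $\Sigma^1_2$-complete property.

**Theorem 1.5.** *Given a tree $T$ over $\{0,1\}\times\mathbb N$ as an oracle, one can uniformly compute a deterministic co-Büchi automaton for an admissible objective $W_T\subseteq\{a,b,\varepsilon\}^\omega$ with the following properties.*

1. *If $T$ has a well-founded section, then $W_T$ is positional.*
2. *Otherwise, there is an arena where Eve wins for $W_T$, but not with locally finite memory.*
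3. *If $W_T$ is positional, its height exceeds the rank of some well-founded section of $T$.*

So every property lying between positionality and sufficiency of locally finite memory is $\Sigma^1_2$-hard. This includes having finite memory, and having memory at most $k$ for any fixed $k\geq1$.

**Finitely branching arenas.** The complexity drops when each vertex has finitely many outgoing edges.

**Theorem 1.6.** *For admissible objectives given by countable deterministic co-Büchi automata, positionality over finitely branching arenas is a $\Pi^1_1$ property. Every objective $W_T$ has this property.*

**Structure of the paper.** Section 2 fixes definitions. Section 3 proves Theorem 1.5, and Section 4 derives Theorems 1.2 and 1.4 and Corollary 1.3. Section 5 proves Theorem 1.6.

## 2. Preliminaries

For games and automata we follow [OS26]. Alphabets are at most countable. For a word $w$, we write $w(n)$ for its letter at position $n\geq0$ and $w|n$ for its prefix of length $n$. The prefix order is $\preceq$.

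**Games.** Graphs have edges labelled in $C$, and every vertex has an outgoing edge. A graph *satisfies* $W$ if the labels of all its infinite paths lie in $W$. An *arena* is a graph whose vertices are divided between Eve and Adam.

A *strategy* is a graph $G$ with a label-preserving morphism $\pi$ to the arena, surjective on vertices. We require that whenever $\pi(s)$ belongs to Adam, every edge leaving $\pi(s)$ is the image of an edge leaving $s$. The strategy is *winning* if $G$ satisfies $W$, so Eve must win from every vertex. It is *positional* if $\pi$ is injective. It has *locally finite memory* if every set $\pi^{-1}(v)$ is finite.

**Objectives.** An objective is *prefix-independent* if $cw\in W\Leftrightarrow w\in W$ for all $c$ and $w$. For such an objective, $\varepsilon$ is *strongly neutral* if $\varepsilon^\omega\in W$ and inserting finite blocks of $\varepsilon$'s between the letters of a word never affects its membership in $W$.

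**Automata.** A *co-Büchi automaton* has an initial state, and transitions of two kinds, *normal* and *co-Büchi*. A run accepts if it takes finitely many co-Büchi transitions. Automata are complete, and unreachable states are discarded. The language of $A$ is $L(A)$.

An automaton with linearly ordered states is *monotone* if raising the source or lowering the target of a transition yields a transition with the same letter and kind. It is *well founded* if the order is. A *sound resolver* for $A$ is a deterministic automaton $R$ with $L(R)=L(A)$, together with a morphism $R\to A$ preserving letters, kinds and the initial state. An automaton with a sound resolver is *history-deterministic*.

**Trees.** A *tree* over $\Lambda$ is a non-empty prefix-closed subset of $\Lambda^*$. It is *well founded* if it has no infinite branch. Nodes on an infinite branch have rank $\infty$. Other nodes have rank
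$$\operatorname{rk}(t)=\sup\{\operatorname{rk}(t')+1 : t'\text{ is a child of }t\}.$$
The rank of a tree is that of its root. For a tree $T$ over $\{0,1\}\times\mathbb N$, we put
$$T_z=\{u\in\mathbb N^* : (z|n,u)\in T\text{ for }n=|u|\}.$$

Let $\Lambda$ be well ordered. In the *Kleene–Brouwer order* on $\Lambda^*$, we have $\sigma<\tau$ if $\sigma$ properly extends $\tau$, or if $\sigma(n)<\tau(n)$ at the first position where they differ. This order is linear, its greatest element is the empty word, and it well orders every well-founded tree [Kec95, Section 2.G].

**Descriptive set theory.** Countable structures are coded by elements of $\mathbb N^\omega$, called reals. We use three classical facts, for which see [Mos09].

- **(D1)** Every $\Sigma^1_2$ subset of $\mathbb N$ has the form $\{e : T^e\text{ has a well-founded section}\}$ for a uniformly computable sequence of trees $T^e$. The same holds for $\mathbf\Sigma^1_2$ subsets of $\mathbb N^\omega$, with trees depending continuously on the parameter.
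- **(D2)** Every non-empty $\Pi^1_1$ set of reals contains a $\Delta^1_2$ real (Novikov–Kondô–Addison).
- **(D3)** Some $\Sigma^1_2$ subset of $\mathbb N$ is not $\Pi^1_2$, and some $\mathbf\Sigma^1_2$ set of reals is not $\mathbf\Pi^1_2$. A subset of $\mathbb N$ that is $\Sigma^1_1$ in a $\Delta^1_2$ real is $\Delta^1_2$.

**Systems.** A *system* over $C$ is a non-empty countable set $Q$ of states with a partial map $\sigma\mapsto\sigma\cdot c$ for each letter $c$. A word is *readable* from $\sigma$ if applying its letters in succession never fails. We write $W(Q)$ for the set of infinite words with a suffix that is readable from some state.

A linearly ordered system is *monotone* if, whenever $\sigma\leq\tau$ and $\sigma\cdot c$ is defined, $\tau\cdot c$ is defined and $\sigma\cdot c\leq\tau\cdot c$.

A map $\theta\colon Q\to Q'$ between monotone systems is a *simulation* if, whenever $\sigma\cdot c$ is defined, $\theta(\sigma)\cdot c$ is defined and $\theta(\sigma\cdot c)\leq\theta(\sigma)\cdot c$. By induction, words readable from $\sigma$ are then readable from $\theta(\sigma)$. Hence $W(Q)\subseteq W(Q')$.

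The next lemma adapts the construction for countable unions in [OS26].

**Lemma 2.1.** *Let $Q_1,Q_2,\dots$ be monotone systems in which $\varepsilon$ acts as the identity, and let $W=\bigcup_m W(Q_m)$. Then $W$ is admissible, and a deterministic co-Büchi automaton for $W$ can be computed from the systems. If every $Q_m$ is well ordered, then $W$ is positional.*

*Proof.* Prefix-independence and neutrality are immediate.

A *candidate* is a pair $(i,\sigma)$, where $i\in\mathbb N$ and $\sigma$ is a state of one of the systems. It is *alive* on a finite word $u$ if $i\leq|u|$ and $u$ without its first $i$ letters is readable from $\sigma$. Fix an enumeration of the candidates. The *leader* of $u$ is the first candidate alive on $u$. It exists because every $(|u|,\sigma)$ is alive.

Let $D$ have the finite words as states, starting from the empty word. Its transition $u\xrightarrow{c}uc$ is normal exactly when $u$ and $uc$ have the same leader. This automaton is computable from the systems.

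If the leader stabilises along $w$, then $w\in W$. Conversely, let $w\in W$, and take the first candidate that is alive on all long enough prefixes of $w$. Each earlier candidate is alive on only finitely many prefixes, so the leader stabilises. Thus $L(D)=W$, and $W\in\mathbf\Sigma^0_2$.

Now let $A$ have as states the ordered sum $Q_1+Q_2+\cdots$, with all possible co-Büchi transitions. It has a normal transition $\sigma\xrightarrow{c}\tau$ if $\tau$ lies in an earlier summand than $\sigma$, or if $\sigma\cdot c$ is defined and $\tau\leq\sigma\cdot c$. This automaton is monotone.

An accepting run of $A$ eventually takes only normal transitions within one summand. The remaining suffix is readable by monotonicity, so $L(A)\subseteq W$. Send each finite word $u$ to the state that its leader reaches on $u$, and make the image of the empty word initial. This is a morphism $D\to A$. Hence $L(A)=W$, and $D$ is a sound resolver. If all $Q_m$ are well ordered, Theorem 1.1 applies. ∎

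## 3. From trees to objectives

Fix a tree $T$ over $\{0,1\}\times\mathbb N$. We first define an objective over an infinite alphabet, whose letters are jumps between nodes of $\mathbb N^*$.

The order on states imitates the Kleene–Brouwer order on nodes, so every infinite branch threatens to give a descending sequence. The systems guess finitely many sections of $T$, and cut off the branches that the guess excludes. One well-founded section cuts off all branches. The main difficulty is the converse. A monotone system may revise its guess during a run, and we must show that the revisions achieve no more than a single fixed guess.

### 3.1. An objective over an infinite alphabet

**Modes.** From now on, *nodes* are elements of $\mathbb N^*$. Fix uniformly computable bijections $\mathbb N\cong\mathbb N^k$ for $k\geq1$. A node $t$ of length $n+1$ codes $k=t(0)+1$ words $u_1,\dots,u_k\in\mathbb N^n$: its letter $t(i+1)$ codes $(u_1(i),\dots,u_k(i))$.

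For $z\in\{0,1\}^\omega$, let $S_z$ consist of the root and the nodes that code at least one word of $T_z$. This is a tree.

A *mode of width* $m\geq1$ is a tuple $y=(z_1,\dots,z_m)$ of infinite binary words. We also view it as a single word over $\{0,1\}^m$. Put
$$S_y=S_{z_1}\cap\dots\cap S_{z_m}.$$
Whether $t\in S_y$ depends only on the first $|t|$ letters of $y$.

The coding ensures that guessing several sections is no better than guessing one.

**Lemma 3.1.** *If $T_z$ is well founded, so is $S_z$. If $S_y$ is well founded for $y=(z_1,\dots,z_m)$, then some $T_{z_j}$ is well founded, with rank at most that of $S_y$.*

*Proof.* An infinite branch of $S_z$ codes finitely many infinite words. One of them has infinitely many prefixes in $T_z$, and is therefore a branch of $T_z$.

For the second statement, consider the nodes $t$ that code $m$ words with $u_j\in T_{z_j}$ for every $j$. They all lie in $S_y$. We show that $\min_j\operatorname{rk}(u_j)\leq\operatorname{rk}(t)$, with ranks taken in the respective trees, by induction on $\gamma=\operatorname{rk}(t)$. If this failed, each $u_j$ would have a child of rank at least $\gamma$. These children are coded by a child of $t$, contradicting the induction hypothesis. Now take for $t$ the node that codes $m$ empty words. ∎

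**Positions.** Order $\Lambda_m=\mathbb N\times\{0,1\}^m$ lexicographically, and give $\Lambda_m^*$ the Kleene–Brouwer order. The *position* of a node $t$ in a mode $y$ of width $m$ is
$$\phi_y(t)=(t(0),y(0))\cdots(t(\ell-1),y(\ell-1))\in\Lambda_m^*.$$
Here $\ell=|t|$ if $t\in S_y$. Otherwise $\ell$ is the length of the shortest prefix of $t$ outside $S_y$. Three facts follow directly.

- **(P1)** The position $\phi_y(t)$ depends only on $t$ and the first $|t|$ letters of $y$.
- **(P2)** If $r\preceq t$, then $\phi_y(r)\preceq\phi_y(t)$, and so $\phi_y(r)\geq\phi_y(t)$.
- **(P3)** For $n<|t|$, we have $|\phi_y(t)|>n$ if and only if $t|n\in S_y$.

**The systems.** Let $\Gamma=\mathbb N^*\times\mathbb N^*$. For a non-empty set $Y$ of modes of width $m$, we define a system $M[Y]$ over $\Gamma$. Its states are the positions $\phi_y(t)$ with $y\in Y$ and $t\in\mathbb N^*$. Its transitions are
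$$\sigma\cdot(p,q)=\max\{\phi_y(q) : y\in Y,\ \phi_y(p)\leq\sigma\},$$
undefined if the set is empty. The set is finite by (P1), and it grows with $\sigma$. Hence $M[Y]$ is a monotone system. Its greatest state is the empty word.

A word $(p_0,q_0)(p_1,q_1)\cdots$ is readable from some state of $M[Y]$ if and only if there are modes $y_0,y_1,\ldots\in Y$ such that
$$\phi_{y_i}(q_i)\geq\phi_{y_{i+1}}(p_{i+1})\qquad\text{for all }i.\tag{1}$$
Indeed, given a run, choose modes that attain the maxima. Given the modes, start from $\phi_{y_0}(p_0)$. By induction, the state after the letter $(p_i,q_i)$ is at least $\phi_{y_i}(q_i)$.

Let $M_m$ be the system given by all modes of width $m$, and put
$$V_T=\bigcup_{m\geq1}W(M_m).$$
Call a finite or infinite word *coherent* if it has the form $(t_0,t_1)(t_1,t_2)\cdots$. Every infinite coherent word belongs to $V_T$, since a constant sequence of modes satisfies (1).

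### 3.2. Reducing the alphabet

Sierpiński [Sie35] showed that countably many self-maps of an infinite set can be generated by two maps. We need a construction of this kind that respects monotonicity and well-foundedness.

Fix a computable enumeration $c_1,c_2,\dots$ of $\Gamma$, and define a morphism $h$ on words by
$$h(c_i)=a^{2i+2}\,b\,a\,b^{i+1}.$$

Let $Q$ be a monotone system over $\Gamma$ with a greatest state $\top$. The system $\widehat Q$ has state set $\mathbb N\times Q$, ordered lexicographically. We call the first coordinate the *level*. The letter $\varepsilon$ acts as the identity, and
$$
(n,\sigma)\cdot a=\begin{cases}(2,\sigma)&\text{if }n=0,\\(2,\top)&\text{if }n=1,\\(n+1,\sigma)&\text{if }n\geq2.\end{cases}
$$
The letter $b$ is undefined on levels $0$ and $1$. For $n\geq2$,
$$
(n,\sigma)\cdot b=\begin{cases}(n-2,\sigma\cdot c_i)&\text{if }n=2i+3,\ i\geq1,\text{ and }\sigma\cdot c_i\text{ is defined},\\(n-3,\top)&\text{if }n=2i+3,\ i\geq1,\text{ and }\sigma\cdot c_i\text{ is undefined},\\(n-2,\sigma)&\text{otherwise.}\end{cases}
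$$

**Lemma 3.2.** *Let $Q$ and $Q'$ be monotone systems over $\Gamma$ with greatest states.*

1. *The system $\widehat Q$ is monotone, and it is well ordered if $Q$ is.*
2. *A simulation $Q\to Q'$ induces a simulation $\widehat Q\to\widehat{Q'}$.*
3. *For $w\in\Gamma^\omega$, we have $w\in W(Q)$ if and only if $h(w)\in W(\widehat Q)$.*

*Proof.* (1) The letter $a$ is clearly monotone. The letter $b$ is monotone on each level. It maps level $2$ to level $0$, and each level $n\geq3$ into the interval from $(n-3,\top)$ to $(n-2,\top)$. So it is monotone across levels too. A lexicographic product of two well-orders is a well-order.

(2) Given a simulation $\theta$, use $(n,\sigma)\mapsto(n,\theta(\sigma))$. Only the two cases producing $\top$ need comment. We have $(1,\theta(\sigma))\cdot a=(2,\top')$, and $(n,\theta(\sigma))\cdot b\geq(n-3,\top')$ for $n\geq3$. Both cases follow, since $\top'\geq\theta(\top)$.

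(3) Read $h(c_i)$ from $(0,\sigma)$. The first block of $a$'s leads to $(2i+3,\sigma)$.

If $\sigma\cdot c_i$ is defined, then $ba$ leads to $(2i+2,\sigma\cdot c_i)$, and the remaining letters lead to $(0,\sigma\cdot c_i)$. If it is undefined, then $ba$ leads to level $2i+1$. The run then fails on $b^{i+1}$, because each $b$ lowers the level by at least $2$. So $h(w)$ is readable from $(0,\sigma)$ exactly when $w$ is readable from $\sigma$.

Now read $h(c_i)$ from a level $d\geq1$. No $a$ is read at level $0$, so each of the $2i+3$ letters $a$ raises the level by exactly $1$. Each of the $i+2$ letters $b$ lowers it by at least $2$. The run therefore fails or ends below level $d$.

Consequently, an infinite run on a suffix of $h(w)$ is eventually at level $0$ between consecutive codewords. This proves (3). ∎

We can now define
$$W_T=\bigcup_{m\geq1}W(\widehat{M_m}).$$
By (P1), the states of these systems can be enumerated, and their transitions computed, uniformly from $T$. By Lemma 2.1, $W_T$ is admissible and has a deterministic co-Büchi automaton uniformly computable from $T$. By Lemma 3.2,
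$$w\in V_T\iff h(w)\in W_T.\tag{2}$$

### 3.3. A well-founded section gives positionality

*Proof of Theorem 1.5(1).* Let $T_z$ be well founded. Then $S_z$ is well founded by Lemma 3.1. Let $N_m$ be the system given by the modes $(y,z)$ of width $m+1$, where $y$ ranges over all modes of width $m$.

Consider the tree of words over $\Lambda_{m+1}$ whose proper prefixes all have their first component in $S_z$. It is well founded, and by (P3) it contains every state of $N_m$. Hence $N_m$ is well ordered.

We claim that there are simulations
$$M_m\longrightarrow N_m\longrightarrow M_{m+1}.$$
The second is the inclusion, since transitions in $M_{m+1}$ maximise over more modes.

For the first, define $\theta(\sigma)$ in two steps. First append the bit $z(n)$ to the letter $\sigma(n)$, for every $n$. Then keep only the shortest prefix whose first component lies outside $S_z$, if there is one. Since $S_{(y,z)}=S_y\cap S_z$, we have
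$$\theta(\phi_y(t))=\phi_{(y,z)}(t).$$

Both steps preserve $\leq$. This is clear for the first. For the second, if $\sigma$ extends $\tau$, then the truncation of $\sigma$ extends or equals that of $\tau$. If $\sigma$ and $\tau$ first differ at position $n$, then their truncations either coincide or both retain position $n$.

Now suppose that $\sigma\cdot(p,q)=\phi_y(q)$ in $M_m$, with $\phi_y(p)\leq\sigma$. Then $\phi_{(y,z)}(p)\leq\theta(\sigma)$. Therefore $\theta(\sigma)\cdot(p,q)$ is defined in $N_m$, and is at least $\phi_{(y,z)}(q)=\theta(\sigma\cdot(p,q))$. This proves the claim.

By Lemma 3.2, we get $W_T=\bigcup_m W(\widehat{N_m})$, and every $\widehat{N_m}$ is well ordered. Lemma 2.1 shows that $W_T$ is positional. ∎

### 3.4. Recovering a section

Suppose that one letter ends at a child of $p$ and the next letter starts at $p$. With a constant mode $y$, condition (1) allows this only if $p\notin S_y$. With changing modes, it may be allowed in other cases too. The next lemma is the heart of the proof: if such steps can be combined in any order, then a single mode allows all of them.

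**Lemma 3.3.** *Let $B$ be a set of nodes, and let $p^+$ be a child of $p$ for each $p\in B$. Assume that for every infinite sequence $p_1,p_2,\dots$ in $B$ there are nodes $r_0,r_1,\dots$, with $r_i\preceq p_i$ for $i\geq1$, such that*
$$(r_0,p_1^+)(r_1,p_2^+)(r_2,p_3^+)\cdots\in V_T.$$
*Then $B\cap S_y=\emptyset$ for some mode $y$.*

*Proof.* Let $Y$ be a set of modes of the same width. Call a finite sequence $p_1,\dots,p_k$ in $B$ *feasible in* $Y$ if there are $y_0,\dots,y_k\in Y$ with
$$\phi_{y_{i-1}}(p_i^+)\geq\phi_{y_i}(p_i)\qquad\text{for }1\leq i\leq k.\tag{3}$$

We first find a width $m$ such that every finite sequence in $B$ is feasible in the set of all modes of width $m$. Suppose there is none, and choose a counterexample $w_m$ for each $m$. Concatenate these into an infinite sequence $p_1,p_2,\dots$ in which every $w_m$ occurs infinitely often.

By assumption, the associated word lies in some $W(M_m)$. By (1) and (P2), there are modes of width $m$ such that, for all large $i$,
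$$\phi_{y_{i-1}}(p_i^+)\geq\phi_{y_i}(r_i)\geq\phi_{y_i}(p_i).$$
A late occurrence of $w_m$ gives a contradiction.

Fix such a width $m$. We construct $y$ one letter at a time. For $u\in(\{0,1\}^m)^n$, let $[u]$ be the set of modes extending $u$. Let $B_u$ be the set of $p\in B$ whose prefixes of length at most $n$ all lie in $S_y$, for $y\in[u]$. This does not depend on the choice of $y$.

Call $u$ *good* if every finite sequence in $B_u$ is feasible in $[u]$. The empty word is good.

**Claim 3.4.** *If $u$ is good, then every $p\in B_u$ is longer than $u$, and $ux$ is good for some $x\in\{0,1\}^m$.*

*Proof of Claim 3.4.* Put $n=|u|$, and suppose that $p\in B_u$ has length at most $n$. For $y,y'\in[u]$, we have $p\in S_y$. By (P1)–(P3), the word $\phi_y(p^+)$ properly extends $\phi_y(p)=\phi_{y'}(p)$, and so is strictly smaller. The one-term sequence $p$ is then not feasible in $[u]$, a contradiction.

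Now let $p\in B_u$ and $y,y'\in[u]$. Since $|p|>n$, (P3) shows that $\phi_y(p^+)$ and $\phi_{y'}(p)$ both have length greater than $n$. They agree on their first $n$ letters. Their next letters are $(p(n),y(n))$ and $(p(n),y'(n))$. Therefore
$$\phi_y(p^+)\geq\phi_{y'}(p)\quad\Longrightarrow\quad y(n)\geq y'(n).\tag{4}$$

Suppose that no $ux$ is good. For each $x$, choose a sequence $w_x$ in $B_{ux}\subseteq B_u$ that is not feasible in $[ux]$. Let $w$ be the concatenation of all the $w_x$.

Since $u$ is good, the concatenation of $2^m$ copies of $w$ has modes $y_0,y_1,\ldots\in[u]$ satisfying (3). By (4), the letters $y_i(n)$ are non-increasing in $i$, so they change at most $2^m-1$ times. Thus on one copy of $w$ they have a constant value $x$, at both endpoints included. This makes $w_x$ feasible in $[ux]$, a contradiction. ∎

By the claim, there is a mode $y$ all of whose prefixes are good. A node $p\in B\cap S_y$ would belong to $B_u$ for the prefix $u$ of $y$ of length $|p|$. The first part of the claim excludes this. ∎

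We apply the lemma twice. The first application uses the choice vertices of Ohlmann's structuration argument [Ohl23], with one such vertex for each branch of $\mathbb N^*$.

*Proof of Theorem 1.5(2).* Consider the following arena, which does not depend on $T$.

- Every node is a vertex of Adam.
- For all nodes $p,q$, there is a path labelled $h(p,q)$ from $p$ to $q$, through fresh vertices of Adam.
- Every $\beta\in\mathbb N^\omega$ is a vertex of Eve, joined to each of its finite prefixes by $\varepsilon$-edges in both directions.

Eve wins by always returning the token to the node it came from. If the play starts at one of her vertices, her first move is arbitrary. After deleting the $\varepsilon$'s, the label of a play is either finite or a suffix of $h(w)$ for a coherent word $w$. In both cases the label belongs to $W_T$, by neutrality and (2).

Suppose that she has a winning strategy $(G,\pi)$ with locally finite memory. We show that $T$ has a well-founded section.

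For each $\beta$, choose one outgoing edge at every vertex of $\pi^{-1}(\beta)$. These finitely many edges lead to copies of prefixes of $\beta$. Let $p_\beta$ be the longest of these prefixes, and put $B=\{p_\beta : \beta\in\mathbb N^\omega\}$. For each $p\in B$, fix a branch $\beta_p$ with $p_{\beta_p}=p$, and let $p^+$ be the child of $p$ on $\beta_p$.

Take any sequence $p_1,p_2,\dots$ in $B$, and start from a copy of any node $r_0$. In round $i\geq1$, Adam moves from $r_{i-1}$ to $p_i^+$ along $h(r_{i-1},p_i^+)$, and then to $\beta_{p_i}$. The chosen edge takes the token to some $r_i\preceq p_i$.

This defines a path in $G$, so its label belongs to $W_T$. By neutrality and (2), the hypothesis of Lemma 3.3 holds. Hence some $S_y$ avoids $B$. Every infinite branch meets $B$, so $S_y$ is well founded. Lemma 3.1 gives a well-founded section of $T$. ∎

*Proof of Theorem 1.5(3).* Let $A$ be a history-deterministic well-founded monotone automaton for $W_T$. Identify its state set with an ordinal $\alpha$, and let $R$ be a sound resolver.

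There is a non-empty finite coherent word $u$ such that, for every coherent extension $uu'$, the run of $R$ on $h(uu')$ takes only normal transitions after $h(u)$. Otherwise, repeated extension would give an infinite coherent word $w$ such that $R$ rejects $h(w)$, contrary to (2).

For a node $t$, consider the states that $R$ reaches on $h(uu')$, where $uu'$ is coherent and ends at $t$. Let $\psi(t)<\alpha$ be the least of their images in $A$.

Append the letter $(p,q)$ to a word attaining $\psi(p)$. This gives a path of normal transitions in $A$, labelled $h(p,q)$, from $\psi(p)$ to a state that is at least $\psi(q)$. By monotonicity, there is such a path from $\psi(p)$ to every state that is at most $\psi(q)$.

Let $B$ be the set of nodes $p$ that have a child $p^+$ with $\psi(p^+)\geq\psi(p)$, and fix one such child for each. For any sequence $p_1,p_2,\dots$ in $B$ and any node $p_0$, we obtain a path of normal transitions
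$$\psi(p_0)\xrightarrow{h(p_0,p_1^+)}\psi(p_1)\xrightarrow{h(p_1,p_2^+)}\psi(p_2)\longrightarrow\cdots.$$
Its label belongs to $W_T$, since $\psi(p_0)$ is reachable and $W_T$ is prefix-independent. So Lemma 3.3 applies with $r_i=p_i$, and some $S_y$ avoids $B$.

Then $\psi$ strictly decreases from each node of $S_y$ to its children. Hence $S_y$ is well founded, with rank below $\alpha$. By Lemma 3.1, the same is true of some section of $T$. ∎

## 4. Complexity and heights

The upper bounds come from Theorem 1.1, and hold over any at most countable alphabet.

Let $D$ be a deterministic co-Büchi automaton. A *certificate* for $D$ consists of a countable linearly ordered co-Büchi automaton $A$, a deterministic automaton $R$, and a morphism $R\to A$, such that $A$ is monotone and well founded and
$$L(A)\subseteq L(D)\subseteq L(R).$$
The morphism gives $L(R)\subseteq L(A)$, so the three languages coincide. By Theorem 1.1, an admissible $L(D)$ is positional exactly when $D$ has a certificate.

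**Lemma 4.1.** *The relations "$L(D)$ is admissible" and "$x$ codes a certificate for $D$" are $\Pi^1_1$.*

*Proof.* Acceptance of a given run is arithmetical, and so is membership of a given word in the language of a deterministic automaton. Admissibility and the two inclusions add universal quantifiers over words and runs. Well-foundedness is $\Pi^1_1$. The other requirements are arithmetical. ∎

*Proof of Theorem 1.2.* The language $L(D)$ is admissible and positional exactly when it is admissible and $D$ has a certificate. This is $\Sigma^1_2$ by Lemma 4.1. For indices we add the arithmetical condition that the transition function is total.

By Theorem 1.5, $W_T$ is always admissible, and it is positional exactly when $T$ has a well-founded section. Its automaton is uniformly computable from $T$, and hence depends continuously on $T$. Both hardness statements now follow from (D1). ∎

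*Proof of Corollary 1.3.* Such a relation, applied to the automaton for $W_T$, would make the set of trees without a well-founded section $\mathbf\Sigma^1_2$. By (D1), every $\mathbf\Sigma^1_2$ set would then be $\mathbf\Pi^1_2$, contrary to (D3). ∎

*Proof of Theorem 1.4.* Let $D$ be computable, with an admissible positional language. Its certificates form a non-empty $\Pi^1_1$ set. By (D2), one of them is $\Delta^1_2$. Its order type is below $\delta^1_2$.

For the lower bound, use (D1) and (D3) to choose uniformly computable trees $T^e$ such that
$$E=\{e : T^e\text{ has a well-founded section}\}$$
is not $\Pi^1_2$. For $e\in E$, the objective $W_{T^e}$ is computable, admissible and positional.

Suppose that the heights of these objectives are bounded below $\delta^1_2$. Choose a $\Delta^1_2$ well-order $x$ of $\mathbb N$ whose order type exceeds them all. By Theorem 1.5(3), we have $e\in E$ exactly when there are $z$ and a map $T^e_z\to\mathbb N$ that strictly decreases in the order $x$ from parents to children. This condition is $\Sigma^1_1$ in $x$. By (D3), $E$ is $\Delta^1_2$, a contradiction. ∎

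**An example.** The existence of a countable well-founded model of ZFC is a $\Sigma^1_2$ sentence. So one can write down a computable admissible objective over $\{a,b,\varepsilon\}$ that is positional if and only if ZFC has a transitive model.

## 5. Finitely branching arenas

We prove Theorem 1.6 by a standard reduction to safety games. Its first step is the diagonal argument used in [OS26, Section 3.1].

Fix a system $Q$, not necessarily monotone. For a vertex $v$ of an arena and a state $\sigma$, the *safety game* $(v,\sigma)$ starts at $v$. Eve wins a play of it if the label is readable from $\sigma$.

**Lemma 5.1.** *The objective $W(Q)$ is positional over finitely branching arenas if and only if the following holds: in every countable finitely branching arena where Eve wins some safety game, she wins some safety game positionally.*

*Proof.* We start with an observation. If a non-empty graph satisfies $W(Q)$, then there are $v$ and $\sigma$ such that all paths from $v$ have labels readable from $\sigma$.

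Otherwise, build a path by treating the candidates $(i,\sigma)$ of Lemma 2.1 in turn. First extend the path to length at least $i$. If the candidate is still alive, extend the path further so that its run fails. The resulting infinite path has no readable suffix, a contradiction.

Assume that $W(Q)$ is positional over finitely branching arenas, and that Eve wins a safety game in such an arena. Keep only the vertices and edges used by plays of her strategy. This retains all of Adam's moves at the remaining vertices, and she wins the resulting arena for $W(Q)$. So she wins it positionally. Applying the observation to her positional strategy gives a safety game that she wins positionally.

Conversely, assume the stated condition, and let Eve win a finitely branching arena for $W(Q)$. Consider sets $Z$ of vertices equipped with a positional strategy whose plays from $Z$ stay in $Z$ and are winning. By Zorn's lemma, there is a maximal such pair. Suppose that $Z$ omits a vertex.

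By maximality and prefix-independence, no vertex of Eve outside $Z$ has an edge into $Z$. Likewise, every vertex of Adam outside $Z$ has a successor outside $Z$. Hence the complement of $Z$ is an arena $A'$, and Eve's winning strategy restricts to it.

By the observation, she wins a safety game $(v,\sigma)$ in $A'$. The part of $A'$ reachable from $v$ is countable, so she wins some safety game there positionally. Add to $Z$ the vertices visited by the plays of that strategy, together with its choices. A play from a new vertex either enters $Z$ or has a readable label. This contradicts maximality. ∎

*Proof of Theorem 1.6.* Let $L(D)$ be admissible, and let $Q$ consist of the states of $D$ with their normal transitions. Reachability and prefix-independence give $L(D)=W(Q)$.

Consider a countable finitely branching arena. By König's lemma, Eve wins a safety game exactly when, for every $n$, she has a strategy that is safe for $n$ steps. The same holds for positional strategies. A strategy for $n$ steps is a finite object, so both statements are arithmetical in $D$ and the arena. The condition of Lemma 5.1 is therefore $\Pi^1_1$.

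It remains to check this condition for $W_T$, taking for $Q$ the disjoint union of the systems $\widehat{M_m}$. Suppose that Eve wins a safety game $(v_0,\sigma_0)$, with $\sigma_0\in\widehat{M_m}$.

For a vertex $v$, let $P(v)$ be the set of $\sigma\in\widehat{M_m}$ such that she wins $(v,\sigma)$. For an edge $e=v\xrightarrow{c}v'$, let $P(e)$ be the set of $\sigma\in\widehat{M_m}$ such that $\sigma\cdot c$ is defined and belongs to $P(v')$. By monotonicity these sets are upward closed, so they are linearly ordered by inclusion.

At a vertex $v$ of Adam, $P(v)\subseteq P(e)$ for every outgoing edge $e$. At a vertex $v$ of Eve, $P(v)$ is the union of the sets $P(e)$ over finitely many outgoing edges, so it equals one of them. Let her always take that edge. Along every resulting play from $v_0$, the run from $\sigma_0$ stays in the set $P(v)$ of the current vertex. She therefore wins $(v_0,\sigma_0)$ positionally. ∎

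## 6. Conclusion

For prefix-independent $\mathbf\Sigma^0_2$ objectives with a strongly neutral letter, the characterisation of Ohlmann and Skrzypczak has the lowest possible projective complexity. For computable objectives in this class, it requires ordinals cofinal in $\delta^1_2$. The hard instances are all positional over finitely branching arenas, and by the proof of Lemma 2.1 they all have history-deterministic monotone automata. What is hard to decide is whether such an automaton can be replaced by a well-founded one.

**Open questions.** Our automata use the full power of computable transitions. We do not know the complexity of positionality for deterministic pushdown or one-counter co-Büchi automata, nor which heights their languages can have. We also leave open the exact complexity of positionality over countable arenas, and whether the bound of Theorem 1.6 is tight when the input is promised to be admissible.

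## References

- **[CFH14]** T. Colcombet, N. Fijalkow, F. Horn. Playing safe. *FSTTCS*, 2014.
- **[CO25]** A. Casares, P. Ohlmann. The memory of $\omega$-regular and $\mathrm{BC}(\Sigma^0_2)$ objectives. *ICALP*, 2025. arXiv:2502.05840.
- **[CO26]** A. Casares, P. Ohlmann. Positional $\omega$-regular languages. *TheoretiCS*, 2026. arXiv:2401.15384.
- **[COSW26]** A. Casares, P. Ohlmann, M. Skrzypczak, I. Walukiewicz. Infinite lexicographic products of positional objectives. 2026. arXiv:2506.14544.
- **[COV24]** A. Casares, P. Ohlmann, P. Vandenhove. A positional $\mathbf\Pi^0_3$-complete objective. 2024. arXiv:2410.14688.
- **[GH20]** J. Grebík, M. Hrušák. No minimal tall Borel ideal in the Katětov order. *Fundamenta Mathematicae* 248, 2020.
- **[Kec95]** A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
- **[Mar95]** A. Marcone. The set of better quasi orderings is $\Pi^1_2$-complete. *Mathematical Logic Quarterly* 41, 1995.
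- **[Mos09]** Y. N. Moschovakis. *Descriptive Set Theory*, second edition. American Mathematical Society, 2009.
- **[Ohl23]** P. Ohlmann. Characterizing positionality in games of infinite duration over infinite graphs. *TheoretiCS* 2, 2023.
- **[OS26]** P. Ohlmann, M. Skrzypczak. Positionality in $\mathbf\Sigma^0_2$ and a completeness result. *Logical Methods in Computer Science* 22(2), 10:1–10:21, 2026. arXiv:2309.17022.
- **[Sie35]** W. Sierpiński. Sur les suites infinies de fonctions définies dans les ensembles quelconques. *Fundamenta Mathematicae* 24, 1935.
- **[Sun26]** Y. Sun. Countable unions of positional $\mathbf\Pi^0_3$ objectives and a $\mathbf\Sigma^0_4$-complete example. 2026. arXiv:2612.00953.
- **[TV21]** S. Todorčević, Z. Vidnyánszky. A complexity problem for Borel graphs. *Inventiones Mathematicae* 226, 2021. arXiv:1710.05079.
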